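\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\def\E{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Convergence of SCAGDA for Compositional Min-Max Problems:\\ A Short and Self-Contained Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic compositional alternating gradient descent ascent (SCAGDA) was introduced by Belkhouja, Yan, and Doppa to train robust time-series classifiers. Their main theorem states that, under a two-sided Polyak--{\L}ojasiewicz (PL) condition, the algorithm reaches accuracy $\epsilon$ in $\tilde O(1/\epsilon^2)$ iterations. We give a short proof of this theorem from first principles. The original proof rests on a Danskin-type theorem for PL functions and on the fact that the PL condition implies quadratic growth. We replace both with one elementary inequality for the gap of the inner maximization. We never differentiate the primal function or estimate the distance to a maximizer. The proof keeps the original step sizes and the original dependence on the smoothness and PL constants. It also yields the accompanying guarantee for the moving average.
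\end{abstract}

\section*{Introduction}

Robust training over time-series leads to min-max problems in which the adversary pays a penalty given by the global alignment kernel. This penalty is the logarithm of a sum over alignments, so sampling alignments produces biased gradients. Belkhouja, Yan, and Doppa \cite{byd}, henceforth BYD, designed SCAGDA for problems of this form. The algorithm alternates descent and ascent steps, and it tracks the inner sum with a moving average. Their Theorem~1 gives an iteration complexity of $\tilde O(1/\epsilon^2)$.

The proof of BYD follows the usual route for PL min-max problems \cite{yang}. It first imports the facts that the primal function $P(w)=\max_a\phi(w,a)$ is differentiable, smooth, and PL \cite{nouiehed,yang}. It then compares $\nabla P$ with the direction taken by the algorithm. This comparison uses quadratic growth around the set of maximizers, which is proved by a gradient-flow argument \cite{karimi}. Finally, three coupled recursions are merged. Altogether there are six lemmas, three of them quoted from other papers. We ask: {\em does the theorem follow directly from the PL inequalities, with no regularity theory for $P$ or for the maximizers?}

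We show that it does. Our proof is a Lyapunov argument for the same three errors as in \cite{byd}, and it is shortened by three observations. First, the gap $P-\phi$ lies below a quadratic function of $w$. Since the gap is non-negative, the slope of this quadratic is controlled by the gap itself. This replaces all of the imported geometry. Second, the moving average and the ascent step can be analyzed as one move, in which the progress of the ascent pays for the drift of the tracked value. Third, with a suitable weight on the gap, the estimates for the two halves of an iteration can simply be applied one after the other. No separate recursion for the gap is needed.

\vspace{1ex}
\noindent{\bf Contributions.} This paper contributes a simpler proof of a known theorem.
\begin{itemize}
\setlength\itemsep{0em}
\item A complete proof of Theorem~1 of BYD from three short lemmas. No result is imported beyond the descent inequality for smooth functions and Young's inequality.
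\item An analysis of the algorithm as it is stated, with one dual block updated per iteration and no bound on the gradients of the loss.
\item A derivation of Theorem~2 of BYD from the same one-step inequality, by changing one weight.
\end{itemize}

\section*{Problem Setup and Formulation}

Let $w$ be the primal variable and $a=(a_1,\dots,a_n)$ the dual variable. Both range over Euclidean spaces. Given differentiable functions $f_i$, $g$, and $h_{i,j}$, where $h_{i,j}$ may be vector-valued, the problem is
\begin{equation}\label{eq:problem}
\min_w\max_a\ \phi(w,a):=\frac1n\sum_{i=1}^n\phi_i(w,a_i),\qquad
\phi_i(w,a_i):=f_i(w,a_i)-g(h_i(a_i)),
\end{equation}
with $h_i:=\frac1m\sum_{j=1}^m h_{i,j}$. Write $P(w):=\max_a\phi(w,a)$ and $P^*:=\inf_wP(w)$. The algorithm maintains an estimate $\omega=(\omega_1,\dots,\omega_n)$ of the concatenation\footnote{BYD display $h(a)$ with a factor $1/n$, although their $\omega_i$ estimates $h_i(a_i)$. We put $\omega$ and $h(a)$ on the same scale. Dividing both by $n$ would only decrease the error that we bound.} $h(a):=(h_1(a_1),\dots,h_n(a_n))$. All norms are Euclidean (Frobenius for Jacobians). Table~\ref{tab:notation} defines the three non-negative errors that we study.

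\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
{\bf Quantity} & {\bf Meaning}\\ \hline
$G(w):=P(w)-P^*$ & Primal gap\\ \hline
$D(w,a):=P(w)-\phi(w,a)$ & Gap of the inner maximization\\ \hline
$S(a,\omega):=\|\omega-h(a)\|^2$ & Tracking error of the moving average\\ \hline
\end{tabular}
\caption{The three errors in the analysis.}
\label{tab:notation}
\end{table}

\section*{SCAGDA Algorithmic Framework}

Algorithm~\ref{alg} restates SCAGDA with constant step sizes. All indices are drawn uniformly and independently. BYD start from $\omega^0=0$; we allow any deterministic starting point.

\begin{algorithm}[ht]
\caption{SCAGDA \cite{byd}}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $w^0,a^0,\omega^0$ and parameters $\eta,\gamma,\beta>0$
\FOR{$k=0,\dots,K-1$}
\STATE {\em Primal step.} Draw $i'\in\{1,\dots,n\}$ and set $w^{k+1}=w^k-\eta\nabla_wf_{i'}(w^k,a^k_{i'})$.
\STATE {\em Dual step.} Draw $i\in\{1,\dots,n\}$ and $j,j'\in\{1,\dots,m\}$. Keep all blocks other than $i$, and set
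\begin{align*}
\omega_i^{k+1}&=(1-\beta)\omega_i^k+\beta h_{i,j}(a_i^k),\\
a_i^{k+1}&=a_i^k+\gamma\big(\nabla_{a_i}f_i(w^{k+1},a_i^k)-\nabla h_{i,j'}(a_i^k)^\top\nabla g(\omega_i^{k+1})\big).
\end{align*}
\ENDFOR
\STATE {\bf return} $w^K$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Key challenge.} The errors feed into each other. A primal step changes the function being maximized and can increase $D$. A dual step is biased when $S$ is large, and it can increase $S$ by moving $h(a)$. Lemmas~\ref{lem:model} and~\ref{lem:primal} in the Appendix handle the first effect, and Lemma~\ref{lem:dual} handles the second.

\section*{Theoretical Analysis}

\noindent{\bf Summary of results.} Theorem~\ref{thm:main} bounds a weighted sum of the three errors and contains the main theorem of BYD. Theorem~\ref{thm:track} bounds the tracking error without a weight.

\subsection*{Main Results}

We call a function $L$-smooth if its gradient is $L$-Lipschitz.

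\begin{assumption}\label{ass}
There are constants $\mu,C_g,C_h,L_g,\sigma>0$ and $L\ge\max\{1,\mu\}$ with the following properties.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(i)] For all $(w,a)$, the extrema below are attained, and
\begin{align*}
\|\nabla_w\phi(w,a)\|^2&\ge2\mu\big(\phi(w,a)-\min\nolimits_{w'}\phi(w',a)\big),\\
\|\nabla_a\phi(w,a)\|^2&\ge2\mu\big(\max\nolimits_{a'}\phi(w,a')-\phi(w,a)\big).
\end{align*}
\item[(ii)] For fixed $a$, the gradients $\nabla_w\phi$ and $\nabla_a\phi$ are $L$-Lipschitz in $w$.
\item[(iii)] $\phi$ is $L$-smooth in each block $a_i$ when the other variables are fixed.
\item[(iv)] $g$ is $C_g$-Lipschitz, and each $h_i$ is $C_h$-Lipschitz.
\item[(v)] $g$ is $L_g$-smooth.
\item[(vi)] For all $(w,a)$ and uniformly random $(i,j)$, each of the following is at most $\sigma^2$:
\[
\E\|\nabla_w\phi_i(w,a_i)-\nabla_w\phi(w,a)\|^2,\quad
\E\|h_{i,j}(a_i)-h_i(a_i)\|^2,\quad
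\E\|\nabla h_{i,j}(a_i)-\nabla h_i(a_i)\|^2 .
\]
\end{enumerate}
\end{assumption}

These are the hypotheses used by BYD, except that smoothness of $h$ is not needed; Appendix~\ref{app:compare} compares the two formulations. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$ and the constants above. We denote the initial error by $R:=G(w^0)+D(w^0,a^0)+S(a^0,\omega^0)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put
\[
\gamma=\frac{36L^2\eta}{\mu^2},\qquad \beta=\sqrt{18\mu\eta},\qquad
\lambda:=\frac{C_h^2L_g^2\gamma}{\beta}=\Big(\frac{72\,C_h^4L_g^4L^4\eta}{\mu^5}\Big)^{1/2}.
\]
There is $\eta_0>0$, depending only on $n$ and the constants in Assumption~\ref{ass}, such that for all $0<\eta\le\eta_0$ and $K\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\big[G(w^K)+D(w^K,a^K)+\lambda S(a^{K-1},\omega^K)\big]
\le 4R\,e^{-\mu\eta(K-1)/2}+433\lambda\sigma^2+O(\eta).
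\end{equation}
In particular, for every $\epsilon\in(0,1]$, a step size $\eta=\Theta(\epsilon^2)$ and $K=\tilde O(1/\epsilon^2)$ iterations give
\begin{equation}\label{eq:byd}
\E[P(w^K)-P^*]+\frac18\E[P(w^K)-\phi(w^K,a^K)]
+\Big(\frac{4C_h^4L_g^4\eta}{\mu^5}\Big)^{1/2}\E\|\omega^K-h(a^{K-1})\|^2\le\epsilon .
\end{equation}
\end{theorem}

\noindent{\bf Remark 1.} Inequality \eqref{eq:byd} is the conclusion of Theorem~1 of BYD, and $\gamma$ and $\beta$ are the values chosen in their proof. Their statement prints $\eta=O(1/\epsilon^2)$, but their proof takes $\eta$ of order $\epsilon^2$, as we do. For small $\epsilon$, the binding constraint on $\eta$ comes from the term $433\lambda\sigma^2$. With $C_h$, $L_g$, and $\sigma$ held fixed, it gives $K=\tilde O\big(L^4/(\mu^6\epsilon^2)\big)$, which is the bound in their appendix.

\begin{theorem}\label{thm:track}
With the parameters used for \eqref{eq:byd}, we have $\sum_{i=1}^n\E\|\omega_i^K-h_i(a_i^{K-1})\|^2=O(\epsilon)$.
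\end{theorem}

\noindent{\bf Remark 2.} This implies Theorem~2 of BYD. Their proofs of both theorems bound the dual displacement by $\gamma C_hC_g$, which leaves out the contribution of $\nabla_{a_i}f_i$. They also use a tracking recursion in which all of $\omega$ is refreshed at every iteration. Lemma~\ref{lem:dual} accounts for the full displacement and for the single-block update.

\section*{Related Work}

The earlier work closest to ours falls into two groups.

\vspace{1ex}
\noindent{\bf Min-max optimization under PL conditions.} Nouiehed et al.\ \cite{nouiehed} proved that $P$ is smooth, using the quadratic growth theorem of Karimi et al.\ \cite{karimi}. Yang et al.\ \cite{yang} built on these results to analyze alternating descent ascent with unbiased gradients. The idea of a potential that combines $G$ and $D$ comes from their paper, and BYD added the tracking error to it. Rankawat et al.\ \cite{rankawat} use the PL bound $P\le\phi+\|\nabla_a\phi\|^2/(2\mu)$ to build a computable Lyapunov function for a deterministic algorithm. Our Lemma~\ref{lem:model} starts from the same bound, applied at a maximizer. Our use of non-negativity in Lemma~\ref{lem:primal} is the classical self-bounding argument for non-negative smooth functions; see, e.g., \cite{srebro}. That argument needs only a quadratic upper bound, so it applies to $D$ without any knowledge that $D$ is differentiable.

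\vspace{1ex}
\noindent{\bf Stochastic compositional optimization.} The moving average and its basic error estimate are due to Wang et al.\ \cite{wfl}, and block-wise versions appear in \cite{wy}. Chen et al.\ \cite{csy} cancel the drift of a tracked quantity against the squared norm of the mean update direction. We borrow this device in Lemma~\ref{lem:dual}. Later work on compositional min-max problems, such as \cite{deng,zhang}, studies stationarity for algorithms with corrected trackers under different assumptions.

\vspace{1ex}
In summary, the theorems are due to BYD and the elementary tools are known. What we add is a way of combining these tools that removes the regularity theory and the separate recursion for $D$.

\section*{Conclusions}

We proved the convergence guarantees of SCAGDA with one estimate for each half of an iteration. Beyond the assumptions, the only geometric fact required is that the gap of the inner maximization is non-negative and lies below a quadratic. The primal estimate does not use the compositional structure, so it can also be combined with other dual updates.

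\appendix
\section{Proofs of Theorems and Technical Lemmas}

We use two standard facts. An $L$-smooth function $F$ satisfies the descent inequality
\[
|F(x+u)-F(x)-\langle\nabla F(x),u\rangle|\le\tfrac L2\|u\|^2 .
\]
Young's inequality states that $\|x+y\|^2\le\|x\|^2/(1-\beta)+\|y\|^2/\beta$ for $0<\beta<1$.

Assumption~\ref{ass} is in force throughout. We set $M:=L^2/\mu$, so that $\mu\le L\le M$. Each iterate takes finitely many values, so all expectations are finite.

\subsection{Proof of Theorem \ref{thm:main}}

We state three lemmas, which are proved in Appendices~\ref{app:model}--\ref{app:dual}.

\begin{lemma}[Quadratic bound on the gap]\label{lem:model}
For every $(w,a)$ there is a vector $d$ such that, for all $u$,
\[
0\le D(w+u,a)\le D(w,a)+\langle d,u\rangle+\tfrac32M\|u\|^2 .
\]
\end{lemma}

\begin{lemma}[Primal step]\label{lem:primal}
Let $w^+$ be the result of a primal step from $(w,a)$ with $\eta\le1/(16M)$. Then
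\[
\E[G(w^+)+D(w^+,a)]\le\big(1-\tfrac{\mu\eta}2\big)G(w)+(1+13M\eta)D(w,a)+4M\eta^2\sigma^2 .
\]
\end{lemma}

\begin{lemma}[Dual step]\label{lem:dual}
Let $(a^+,\omega^+)$ be the result of a dual step from $(w,a,\omega)$ with $\beta\le1/2$. Then
\begin{equation}\label{eq:shift}
\E S(a,\omega^+)\le S(a,\omega)+\beta^2\sigma^2 .
\end{equation}
If moreover $c\ge C_h^2L_g^2\gamma/\beta$ and $A_c:=\gamma^2(L/2+cC_h^2/\beta)\le\gamma/(2n)$, then
\[
\E[D(w,a^+)+cS(a^+,\omega^+)]\le(1-\mu\gamma)D(w,a)+\big(1-\tfrac\beta{2n}\big)cS(a,\omega)+N_c,
\]
where $N_c:=(A_cC_g^2+3c\beta^2)\sigma^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma=\Theta(\eta)$ and $\beta,\lambda=\Theta(\sqrt\eta)$, we can choose $\eta_0$ so that every $\eta\le\eta_0$ satisfies
\begin{equation}\label{eq:small}
\mu\gamma=36M\eta\le\tfrac12,\qquad 2n\mu\eta\le\beta\le\tfrac12,\qquad\lambda\le1,\qquad n\gamma(L+2C_h^2/\beta)\le1 .
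\end{equation}
Then Lemma~\ref{lem:primal} applies, and Lemma~\ref{lem:dual} applies for every $c\in[\lambda,1]$. Let $\rho=\mu\eta/2$ and $\tau=\beta/(2n)$, so that $\tau\ge2\rho$. With the weight $\theta=1/(1-\mu\gamma)\in[1,2]$, define
\[
V_k=\E[G(w^k)+\theta D(w^k,a^k)],\qquad s_k=\theta\,\E S(a^k,\omega^k).
\]
Note that $(1+13M\eta)/\theta\le1-23M\eta\le1-\rho$. Apply Lemma~\ref{lem:dual}, multiplied by $\theta$, at $(w^{k+1},a^k,\omega^k)$, and then Lemma~\ref{lem:primal} at $(w^k,a^k)$. This gives
\begin{align}
V_{k+1}+cs_{k+1}&\le\E[G(w^{k+1})+D(w^{k+1},a^k)]+(1-\tau)cs_k+2N_c\nonumber\\
&\le(1-\rho)V_k+(1-\tau)cs_k+B_c,\label{eq:step}
\end{align}
where $B_c:=2N_c+4M\eta^2\sigma^2$.

Take $c=\lambda$. Then $A_\lambda=O(\eta^2)$ and $\beta^2=36\rho$, so $B_\lambda/\rho=216\lambda\sigma^2+O(\eta)$. Since $\tau\ge\rho$ and $V_0+\lambda s_0\le2R$, iterating \eqref{eq:step} gives
\begin{equation}\label{eq:unrolled}
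V_k+\lambda s_k\le2R(1-\rho)^k+216\lambda\sigma^2+O(\eta).
\end{equation}
By \eqref{eq:shift}, the left side of \eqref{eq:main} is at most $V_K+\lambda s_{K-1}+\lambda\sigma^2$. So \eqref{eq:main} follows from \eqref{eq:unrolled} at $k=K$ and $k=K-1$.

Finally, let $\eta=\alpha\epsilon^2$ for a small enough constant $\alpha$, and let $K\ge1+\rho^{-1}\log(1+12R/\epsilon)$. Then each term on the right of \eqref{eq:main} is at most $\epsilon/3$. As $L\ge1$, the weights in \eqref{eq:byd} are at most those in \eqref{eq:main}, so \eqref{eq:byd} holds.
\end{proof}

\noindent{\bf Remark 3.} The same argument gives a better rate if $\beta$ is changed. For $\beta=\eta^{2/3}$ and $\lambda=C_h^2L_g^2\gamma/\beta$, conditions \eqref{eq:small} still hold for small $\eta$, and $B_\lambda/\rho=O(\eta^{2/3})$. Thus $\eta=\Theta(\epsilon^{3/2})$ and $K=\tilde O(\epsilon^{-3/2})$ suffice.

\subsection{Proof of Theorem \ref{thm:track}}

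\begin{proof}
Take $c=1$ in \eqref{eq:step}, so that $B_1=O(\eta)$, and write $U_k=V_k+s_k$. By \eqref{eq:unrolled}, there is $\delta=O(\sqrt\eta)$, independent of $k$, such that
\[
U_{k+1}\le(1-\tau)U_k+\tau V_k+B_1\le(1-\tau)U_k+\tau\big(2R(1-\rho)^k+\delta\big).
\]
Since $U_0\le2R$ and $1-\tau/2\le1-\rho$, induction gives $U_k\le4R(1-\rho)^k+\delta$. By \eqref{eq:shift}, we conclude that $\E S(a^{K-1},\omega^K)\le U_{K-1}+\beta^2\sigma^2=O(\epsilon)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:model}}\label{app:model}

\begin{proof}
Let $a^*$ be any maximizer of $\phi(w,\cdot)$. Since $\nabla_a\phi(w,a^*)=0$, conditions (i) and (ii) give
\[
D(w+u,a^*)\le\tfrac1{2\mu}\|\nabla_a\phi(w+u,a^*)\|^2\le\tfrac M2\|u\|^2 .
\]
The function $\psi=\phi(\cdot,a^*)-\phi(\cdot,a)$ is $2L$-smooth, and $\psi(w)=D(w,a)$. Hence
\[
0\le D(w+u,a)=\psi(w+u)+D(w+u,a^*)\le D(w,a)+\langle\nabla\psi(w),u\rangle+\big(L+\tfrac M2\big)\|u\|^2 .
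\]
Take $d=\nabla\psi(w)$ and use $L\le M$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:primal}}

\begin{proof}
Write $G=G(w)$, $D=D(w,a)$, and $q=\nabla_w\phi(w,a)$. The step $w^+-w$ has mean $-\eta q$, and by (vi) its second moment is at most $\eta^2(\|q\|^2+\sigma^2)$. We use the identity $G+D=\phi-P^*+2D$, which holds at every point. Applying the descent inequality to $\phi(\cdot,a)$ and Lemma~\ref{lem:model} to $D(\cdot,a)$, we obtain
\[
\E[G(w^+)+D(w^+,a)]\le G+D-\eta\|q\|^2-2\eta\langle d,q\rangle+4M\eta^2(\|q\|^2+\sigma^2).
\]
The quadratic in Lemma~\ref{lem:model} is non-negative at $u=q/(6M)$, which means that
\[
-\langle d,q\rangle\le6MD+\tfrac14\|q\|^2 .
\]
Together with $4M\eta\le1/4$, this gives
\[
\E[G(w^+)+D(w^+,a)]\le G+(1+12M\eta)D-\tfrac\eta4\|q\|^2+4M\eta^2\sigma^2 .
\]
Since $\phi(\cdot,a)\le P$, we have $\min_{w'}\phi(w',a)\le P^*$. So (i) gives $\|q\|^2\ge2\mu(\phi(w,a)-P^*)=2\mu(G-D)$. Substitute this bound and use $\mu/2\le M$.
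\end{proof}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\begin{proof}
Write $D=D(w,a)$ and $S=S(a,\omega)$. Let $i,j,j'$ be the sampled indices, and define $e=\omega_i^+-h_i(a_i)$. Then
\[
e=(1-\beta)\big(\omega_i-h_i(a_i)\big)+\beta\big(h_{i,j}(a_i)-h_i(a_i)\big).
\]
The second term has mean zero given $i$, so (vi) gives
\begin{equation}\label{eq:e}
\E\|e\|^2\le(1-\beta)^2S/n+\beta^2\sigma^2 .
\end{equation}
The untouched blocks contribute $(1-1/n)S$ to the expected tracking error. Adding this to \eqref{eq:e} proves \eqref{eq:shift}.

Write $a_i^+=a_i+\gamma v$. Let $\bar v=\E[v\mid i,j]$, and let $r=\nabla_{a_i}\phi_i(w,a_i)=n\nabla_{a_i}\phi(w,a)$. Then
\[
\bar v-r=\nabla h_i(a_i)^\top\big(\nabla g(h_i(a_i))-\nabla g(\omega_i^+)\big),\qquad
v-\bar v=\big(\nabla h_i(a_i)-\nabla h_{i,j'}(a_i)\big)^\top\nabla g(\omega_i^+).
\]
By (iv)--(vi) and (i),
\[
\|\bar v-r\|\le C_hL_g\|e\|,\qquad
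\E\|v\|^2\le\E\|\bar v\|^2+C_g^2\sigma^2,\qquad
\E\|r\|^2=n\|\nabla_a\phi(w,a)\|^2\ge2n\mu D .
\]
We apply the descent inequality in block $i$, then the identity $2\langle r,\bar v\rangle=\|r\|^2+\|\bar v\|^2-\|\bar v-r\|^2$ and the bound $\gamma C_h^2L_g^2\le c\beta$:
\begin{align}
\E D(w,a^+)&\le D-\frac\gamma n\E\langle r,\bar v\rangle+\frac{L\gamma^2}2\E\|v\|^2\nonumber\\
&\le(1-\mu\gamma)D-\frac\gamma{2n}\E\|\bar v\|^2+\frac{c\beta}2\E\|e\|^2+\frac{L\gamma^2}2\E\|v\|^2 .\label{eq:D}
\end{align}
Since $\|h_i(a_i^+)-h_i(a_i)\|\le C_h\gamma\|v\|$, Young's inequality gives
\begin{equation}\label{eq:S}
\E S(a^+,\omega^+)\le\Big(1-\frac1n\Big)S+\frac{\E\|e\|^2}{1-\beta}+\frac{C_h^2\gamma^2}\beta\E\|v\|^2 .
\end{equation}
Add $c$ times \eqref{eq:S} to \eqref{eq:D}. Because $A_c\le\gamma/(2n)$, the terms in $v$ and $\bar v$ sum to
\[
A_c\E\|v\|^2-\frac\gamma{2n}\E\|\bar v\|^2\le A_cC_g^2\sigma^2 .
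\]
By \eqref{eq:e} and $\beta\le1/2$, the terms in $e$ sum to
\[
c\Big(\frac\beta2+\frac1{1-\beta}\Big)\E\|e\|^2\le\Big(1-\frac\beta2\Big)\frac{cS}n+3c\beta^2\sigma^2 .
\]
Adding the remaining terms $(1-\mu\gamma)D+(1-1/n)cS$ proves the lemma.
\end{proof}

\subsection{Comparison with the Assumptions of BYD}\label{app:compare}

This subsection is not used in the proofs. It explains why Assumption~\ref{ass} asks for no more than the analysis in \cite{byd}.

\vspace{1ex}
\noindent{\bf Normalization.} BYD also use $L\ge\max\{1,\mu\}$ (their Lemma~1 and Remark~2), and it can always be arranged by increasing $L$. Attainment of the extrema is part of their definition of the PL condition.

\vspace{1ex}
\noindent{\bf Smoothness.} BYD phrase (ii) as smoothness in $w$ for fixed $a$. We have made explicit that it covers both partial gradients. Their Lemma~1 already requires this, since it is quoted from \cite{yang}, where both partial gradients are Lipschitz in both variables. Some bound of this kind is necessary. Consider $\phi(w,a)=w^2/2+bwa-a^2/2$ with $n=1$ and $g=0$. For every $b$, it is $1$-smooth in each variable separately and satisfies (i) with $\mu=1$. One iteration acts linearly on $(w,a)$ with trace $2-\eta-\gamma-\eta\gamma b^2$, so any given step sizes are unstable for large $b$.

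\vspace{1ex}
\noindent{\bf Variances.} BYD center the samples $h_{i,j}$ and $\nabla h_{i,j}$ at quantities that do not depend on $(i,j)$. In (vi) we center them at their conditional means given $i$, which can only reduce the mean squared deviation. We need no variance bound for $\nabla_{a_i}f_i$, because Algorithm~\ref{alg} evaluates it exactly on the sampled block. If it were observed with independent mean-zero noise of variance at most $\sigma^2$, the proofs would hold with $C_g^2$ replaced by $C_g^2+1$.

\end{document}
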